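# A short proof of the conservative updating rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The conservative updating rule of De Cooman and Zaffalon says how beliefs about a class should be updated when some attribute values are missing for unknown reasons: take the minimum of the posteriors over all completions of the data. Its original proof builds a joint model by a generalised marginal extension theorem, and then solves a non-linear inequality for the posterior. We give a proof that needs neither step. One bound is obtained by adding up the assessments. The other is attained by a mechanism that reports every profile in full, with a single exception. We use nothing beyond the definitions of coherence and regular extension. The same argument covers imprecise priors and completions of probability zero.

## 1 Introduction

This paper deals with the derivation of a rule for updating probabilities when part of the evidence is missing. Shafer [8] pointed out that the correct posterior depends on the mechanism that makes observations incomplete, and Grünwald and Halpern [4] argued that this mechanism can seldom be ignored. De Cooman and Zaffalon [2] modelled ignorance about it within Walley's theory of imprecise probabilities [10]. Their main result [2, Theorem 2] is the *conservative updating rule*.

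The proof, given in the long version [3, Theorem 5], has three stages. First, the most conservative joint model is computed, using a generalisation of Walley's marginal extension theorem to several conditionals (see also [7]). Next, its regular extension is expressed as the greatest solution of a non-linear inequality. Finally, this inequality is reduced by the reasoning developed for general incomplete observations [3, Theorem 4], and solved. Zaffalon and Miranda [11] later derived a more general rule, with a correspondingly larger apparatus. Antonucci and Zaffalon [1] showed that this kind of updating in Bayesian nets is equivalent to ordinary updating in credal nets.

We show that the joint model does not have to be computed. It is enough to know that it satisfies the assessments, and that it is dominated by the distributions arising from deterministic mechanisms. After recalling the definitions in Section 2, we check these facts in Section 3. The rule follows in Section 4, from one sum and one explicit mechanism. The whole argument consists of the proofs of Lemma 1 and Theorem 1. Sections 5 and 6 are complements: they confirm that our joint model is that of [3], and extend the proof to imprecise priors.

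The intuition behind the two bounds is not ours. That a posterior averages over the completions, and that extreme mechanisms give extreme answers, is familiar from Manski's work on missing data [6], and underlies [1, 11]. Deterministic mechanisms appear in the analyses of the Monty Hall puzzle in [2, 5], and establishing coherence through lower envelopes is a standard technique of Walley's [10]. Our contribution is to show that these elementary ideas prove the theorem directly from the coherence conditions, with no extension theorem and no additional independence assumption.

## 2 Imprecise probabilities

A *gamble* on a finite set $\Omega$ is a real-valued function on it, and $\mathcal{L}(\Omega)$ is the set of all such gambles. The indicator of an event $B$ is denoted by $I_B$. A *linear prevision* $Q$ is the expectation operator of a probability mass function, and $Q(B)$ stands for $Q(I_B)$.

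A *coherent lower prevision* $\underline{P}$ on $\mathcal{L}(\Omega)$ is the lower envelope (point-wise infimum) of a non-empty set of linear previsions. The largest such set is

$$\mathcal{M}(\underline{P})=\{Q \text{ linear}\colon Q(h)\ge \underline{P}(h)\text{ for all }h\in\mathcal{L}(\Omega)\}.$$

It is compact, so the infimum over it is attained. The lower envelope of a non-empty family of coherent lower previsions is again coherent: take the union of the corresponding sets.

On a finite space, $\underline{P}$ is *jointly coherent* with a separately coherent conditional lower prevision when

$$\underline{P}\big(I_B[h-\underline{P}(h|B)]\big)=0 \tag{1}$$

for every conditioning event $B$ and every gamble $h$ in the domain of the conditional [3, Section 2.7].

The *regular extension* of $\underline{P}$, given an event $B$, is

$$\underline{R}(h|B)=\inf\left\{\frac{Q(hI_B)}{Q(B)}\colon Q\in\mathcal{M}(\underline{P}),\ Q(B)>0\right\}, \tag{2}$$

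provided there is such a $Q$. Otherwise it is the minimum of $h$ over $B$.

## 3 A model for incomplete observations

Consider a class variable $C$, an attributes variable $X$ and an observation variable $O$, with values in non-empty finite sets $\mathcal{C}$, $\mathcal{X}$ and $\mathcal{O}$. Let $\Omega=\mathcal{C}\times\mathcal{X}\times\mathcal{O}$. Gambles on some of the factors are also regarded as gambles on $\Omega$. The model of [2] consists of three assessments.

The first is a prior linear prevision $P_0$ on $\mathcal{L}(\mathcal{C}\times\mathcal{X})$, with mass function $p_0(x)p_0(c|x)$. Where $p_0(x)=0$, the conditional $P_0(\cdot|x)$ may be any linear prevision on $\mathcal{L}(\mathcal{C})$.

The second uses a multi-valued map $\Gamma$, an idea due to Strassen [9]. Given $X=x$, all we know about $O$ is that it lies in a non-empty set $\Gamma(x)\subseteq\mathcal{O}$. Thus $\underline{P}(g|x)=\min_{\Gamma(x)}g$ for $g\in\mathcal{L}(\mathcal{O})$.

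The third is the irrelevance assumption

$$\underline{P}(f|x,o)=P_0(f|x)\quad\text{for all } f\in\mathcal{L}(\mathcal{C}),\ x\in\mathcal{X},\ o\in\Gamma(x). \tag{I}$$

Call a coherent lower prevision $\underline{Q}$ on $\mathcal{L}(\Omega)$ a *joint model* if it has marginal $P_0$ and is jointly coherent with both conditionals. By Eq. (1), this means that

$$\underline{Q}(h)=P_0(h), \tag{J1}$$

$$\underline{Q}\big(I_{X=x}\,[g-\min\nolimits_{\Gamma(x)}g]\big)=0, \tag{J2}$$

$$\underline{Q}\big(I_{X=x,\,O=o}\,[f-P_0(f|x)]\big)=0, \tag{J3}$$

for all $h\in\mathcal{L}(\mathcal{C}\times\mathcal{X})$, $g\in\mathcal{L}(\mathcal{O})$, $f\in\mathcal{L}(\mathcal{C})$, $x\in\mathcal{X}$ and $o\in\Gamma(x)$. The posterior $\underline{R}(\cdot|o)$ of [2, 3] is the regular extension, given $O=o$, of the point-wise smallest joint model.

A *deterministic mechanism* is a map $s\colon\mathcal{X}\to\mathcal{O}$ with $s(x)\in\Gamma(x)$ for all $x$. We denote by $P_s$ the linear prevision on $\mathcal{L}(\Omega)$ given by the distribution of $(C,X,s(X))$ under $P_0$.

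**Lemma 1.** *There is a smallest joint model $\underline{P}$, and $P_s\in\mathcal{M}(\underline{P})$ for every deterministic mechanism $s$.*

*Proof.* Each $P_s$ has marginal $P_0$. It gives the gamble in (J2) the prevision $p_0(x)[g(s(x))-\min_{\Gamma(x)}g]$, which is non-negative for every $s$ and zero for some $s$. It gives the gamble in (J3) prevision zero, because under $P_s$ the event $\{X=x,O=o\}$ is either null or almost surely equal to $\{X=x\}$. Hence $\min_s P_s$ is a joint model.

Let $\underline{P}$ be the lower envelope of all joint models. It is coherent, and it satisfies (J1)–(J3) because these prescribe values that all joint models share. So it is the smallest one, and $\underline{P}\le\min_sP_s$. ∎

## 4 Classification with missing data

Now let $\mathcal{X}=\mathcal{A}_1\times\dots\times\mathcal{A}_n$ be a set of attribute profiles, and let $\mathcal{O}=\prod_{k=1}^n(\mathcal{A}_k\cup\{*\})$, where the new symbol $*$ marks a missing value. Any of the attributes may go missing, so

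$$\Gamma(a_1,\dots,a_n)=\{a_1,*\}\times\dots\times\{a_n,*\}.$$

The set $\{o\}^*=\{x\in\mathcal{X}\colon o\in\Gamma(x)\}$ consists of the completions of $o$, and is never empty. We can now state and prove [2, Theorem 2].

**Theorem 1 (Conservative updating rule).** *Suppose that* (I) *holds, and let $o\in\mathcal{O}$ be such that $p_0(x)>0$ for every $x\in\{o\}^*$. Then for every gamble $f$ on $\mathcal{C}$,*

$$\underline{R}(f|o)=\min_{x\colon o\in\Gamma(x)}P_0(f|x).$$

*Proof.* Let $m$ be the minimum, and let $x_0\in\{o\}^*$ attain it.

*No ratio in Eq. (2) is below $m$.* Let $Q\in\mathcal{M}(\underline{P})$. For every $x\in\mathcal{X}$,

$$Q\big(I_{X=x,\,O=o}\,[f-m]\big)\ge0. \tag{3}$$

Indeed, if $o\in\Gamma(x)$, this gamble dominates the one in (J3). If $o\notin\Gamma(x)$, then (J2) with $g=-I_{\{o\}}$ gives $Q(X=x,O=o)=0$. Summing (3) over $x$ yields $Q(fI_{O=o})\ge m\,Q(O=o)$.

*Some ratio equals $m$.* Consider the deterministic mechanism

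$$s(x_0)=o,\qquad s(x)=x\quad\text{for }x\ne x_0 .$$

Only $x_0$ is mapped to $o$, since $\Gamma(x_0)$ contains no complete profile other than $x_0$. So under $P_s$, observing $O=o$ amounts to observing $X=x_0$:

$$P_s(O=o)=p_0(x_0)>0,\qquad \frac{P_s(fI_{O=o})}{P_s(O=o)}=P_0(f|x_0)=m .$$

By Lemma 1, $P_s\in\mathcal{M}(\underline{P})$. ∎

As an example, take the Asia network of [2, Sections 5 and 6], and a patient known only to be a smoker with abnormal X-rays. Over the completions of this evidence, the posterior odds on cancer range from $1/9$ to $686/45$. The lowest odds occur for the completions that include tuberculosis. Pick one of these, and imagine a clinic that passes on every record in full, except that for this profile it reports only the smoking habit and the X-rays. An incomplete record from this clinic identifies the profile, and the probability of cancer is then exactly $1/10$. The first half of the proof shows that no distribution compatible with the assessments gives less.

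## 5 Agreement with marginal extension

The proof is complete, and it used no formula for $\underline{P}$. For readers who wish to compare it with [3], we record that the formula follows by the same summation. Let $Q\in\mathcal{M}(\underline{P})$ and $h\in\mathcal{L}(\Omega)$. We have seen that $Q(X=x,O=o)=0$ for $o\notin\Gamma(x)$, and (J1) applied to $\pm I_{X=x}$ gives $Q(X=x)=p_0(x)$. Hence, by (J3),

$$Q(h)\ge\sum_{x}\sum_{o\in\Gamma(x)}Q(X=x,O=o)\,P_0(h(\cdot,x,o)|x)\ge\sum_x p_0(x)\min_{o\in\Gamma(x)}P_0(h(\cdot,x,o)|x).$$

The last expression is the marginal extension of the three assessments. It also equals $\min_sP_s(h)$, so Lemma 1 shows that it is $\underline{P}(h)$.

Walley has a stronger notion of coherence for several conditionals taken together [10, Section 7.1.4]. It implies (J1)–(J3), and we now check that $\underline{P}$ meets it, so that it leads to the same smallest joint model.

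The conditioning events are $\Omega$, $\{X=x\}$ and $\{X=x,O=o\}$, where we extend (I) to all pairs $(x,o)$. Consider gambles $G_i=I_{B_i}[h_i-\underline{P}(h_i|B_i)]$, $i=0,\dots,k$, with each $B_i$ a conditioning event and $h_i$ in the corresponding domain. The requirement is that $G_1+\dots+G_k-G_0$ be non-negative somewhere on $B_0\cup\dots\cup B_k$.

Any two conditioning events are nested or disjoint. Let $B$ be the largest $B_i$ that contains $B_0$, so every $B_i$ lies inside $B$ or is disjoint from it. Choose $s$ to attain the minimum that gives $\underline{P}(h_0|B_0)$; any $s$ will do if $B_0$ is of the third kind. Define a linear prevision $T$ concentrated on $B$ as follows:

- if $B=\Omega$, let $T=P_s$;
- if $B=\{X=x\}$, take the distribution of $(C,x,s(x))$ under $P_0(\cdot|x)$;
- if $B=\{X=x,O=o\}$, take the distribution of $(C,x,o)$ under $P_0(\cdot|x)$.

Lemma 1 and the computations in its proof give $T(G_i)\ge0$ for all $i$, and the choice of $s$ gives $T(G_0)=0$. So $G_1+\dots+G_k-G_0$ is non-negative at some point of $B$.

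## 6 Imprecise priors and zero probabilities

The long version [3] allows the prior to be imprecise, and our proof adapts to this case. Let $\underline{P}_0$ be a coherent lower prevision on $\mathcal{L}(\mathcal{X})$, with upper prevision $\overline{P}_0(h)=-\underline{P}_0(-h)$. For each $x$, let $\underline{P}_0(\cdot|x)$ be a coherent lower prevision on $\mathcal{L}(\mathcal{C})$. Condition (J1) now reads $\underline{Q}(h)=\underline{P}_0(h)$ for $h\in\mathcal{L}(\mathcal{X})$, and $\underline{P}_0(f|x)$ replaces $P_0(f|x)$ in (I) and (J3).

We also allow any multi-valued map with $\Gamma(x)\ne\{o\}$ for all $x$, where $o$ is the observation at hand. Missing data always satisfy this condition.

**Theorem 2.** *In this setting there is a smallest joint model. Let $S=\{x\in\{o\}^*\colon\overline{P}_0(\{x\})>0\}$ and $f\in\mathcal{L}(\mathcal{C})$. If $S\neq\emptyset$, then $\underline{R}(f|o)=\min_{x\in S}\underline{P}_0(f|x)$. Otherwise $\underline{R}(f|o)=\min f$.*

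*Proof.* Form $P_s$ for all $s$ and all priors $p_0(x)p_0(c|x)$ whose factors are chosen freely from $\mathcal{M}(\underline{P}_0)$ and the sets $\mathcal{M}(\underline{P}_0(\cdot|x))$. The lower envelope of these $P_s$ satisfies (J1) and (J2) as before. The gamble in (J3) has prevision $0$ or $p_0(x)[P_0(f|x)-\underline{P}_0(f|x)]$, which is always non-negative, and zero for a suitable choice. So, as in Lemma 1, there is a smallest joint model $\underline{P}$, and all these $P_s$ belong to $\mathcal{M}(\underline{P})$.

Let $Q\in\mathcal{M}(\underline{P})$. For $x\notin S$ we have $Q(X=x,O=o)=0$, either by (J2) or because $Q(X=x)\le\overline{P}_0(\{x\})=0$. This settles the case $S=\emptyset$. Otherwise, let $m=\min_{x\in S}\underline{P}_0(f|x)$ be attained at $x_0$. Inequality (3) holds for $x\in S$ by (J3), and so for all $x$. Summing shows that no ratio in Eq. (2) is below $m$.

To attain $m$, choose a prior with $p_0(x_0)>0$ and $P_0(f|x_0)=m$. Let $s(x_0)=o$, and choose $s(x)\in\Gamma(x)\setminus\{o\}$ for $x\ne x_0$. Then $P_s(O=o)=p_0(x_0)>0$, and the ratio for $P_s$ is $m$. ∎

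## 7 Conclusions

We have derived the conservative updating rule from the definitions alone. Irrelevance keeps every compatible posterior at or above that of the worst completion. Ignorance about the mechanism leaves open the possibility that the observation is produced by this completion and by no other. Marginal extension, the inequality characterising regular extension, and the general formula for incomplete observations [2, Theorem 1] play no part.

That general formula remains useful when some value of $X$ forces the observation, as happens in the Monty Hall puzzle. Such a value cannot be diverted to another observation, so the mechanism used here need not exist.
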